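# When Event Sequences Determine Their Counterfactuals: Cause-Effect Attribution without Assuming Independent Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Trigger models of event sequences say which event caused which. They compute these counterfactual statements by assuming that different causes act independently, although the separate contributions of the causes are never observed. We prove that in continuous time this independence can be derived from the distribution of the data and a qualitative assumption.

Let each type of cause have one logical role: trigger, redundant enabler, or inhibitor. The randomness in the mechanism may be arbitrarily dependent. Suppose its output is distributed as in a model with independent, light-tailed rules, whose joint rules either combine distinct types or have bounded order and at most one effect. Then, at almost every configuration of causes, all its counterfactual distributions are those of that model. This extends to observational data on a known acyclic graph, given no hidden confounding, Poisson noise, rules that can fail, and delay densities. For one-to-one mechanisms we bound the error caused by discrete time or misspecification. Four counterexamples delimit the result.

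## 1 Introduction

Two alarms are raised, and two outages follow. Which alarm was responsible for which outage? Would the first outage have happened without the first alarm? A causal graph does not answer such questions. In general experiments do not either, because the answer depends on how outcomes in different worlds are coupled [2, 3].

Cüppers, Xu, Musa and Vreeken [1] put individual attribution at the center of causal discovery from event sequences. In the model behind their method CASCADE, every cause independently triggers at most one effect of each child type after a random delay. They leave joint causes, inhibition, and counterfactuals with redundant causes open.

Even their basic model raises a prior question. The data contain only the union of all effects. Dependent triggers can give this union exactly the same distribution and reverse the attribution. On a time grid, two such mechanisms can assign probabilities 0 and 1 to the same causal claim (Sec. 6). A perfect fit therefore seems unable to justify the matching.

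We show that in continuous time it can, once the logical form of the mechanism is restricted. A cause could have occurred at a continuum of times. The data make the responses to these potential causes orthogonal, and a random variable can be correlated with only countably many members of an orthogonal family. Hidden dependence is thus confined to a null set.

Theorem 1 makes this precise for single causes. Theorem 2, our main result, covers joint, redundant and inhibiting causes, for laws generated by regular rule models. Theorem 3 transfers the conclusion to observational data from unconfounded acyclic networks. Theorem 4 gives error bounds for one-to-one mechanisms.

## 2 Preliminaries

Possible causes of type $i$ form the set $E_i=\{i\}\times[0,T]$, and $E=E_1\cup\dots\cup E_d$. A *configuration* is a finite subset of $E$. Effects lie in a standard Borel space $\mathcal T$, usually a time window. We identify finite sets with counting measures and write $\xi(g)=\sum_{t\in\xi}g(t)$.

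"Almost every configuration" refers to Lebesgue measure on $n$-tuples, for each $n\ge0$. Structural identities are required only almost surely, at almost every configuration.

**Mechanisms** A *mechanism* is a family $F=(F(x))_x$ of random finite subsets of $\mathcal T$. Here $F(x)$ is the set of effects that would occur if the causes were $x$. The *table* of $F$ at $x$ is $(F(y))_{y\subseteq x}$. We require that its law depend measurably on $x$.

**Equivalence** Two mechanisms are *interventionally equivalent* if their outputs at $x$ have the same law for almost every $x$. They are *counterfactually equivalent* if their tables at $x$ have the same law for almost every $x$. The second notion fixes, for example, the probability that an observed effect would disappear without a given cause, conditionally on all observed causes and effects.

## 3 Theory

We separate the logical form of a mechanism from its randomness.

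**Roles** A mechanism is *role-consistent* if each type can be assigned a role such that, within any table, every effect $t$ that appears satisfies

$$\mathbf 1\{t\in F(y)\}=\prod_{i=1}^d c_{t,i}(y\cap E_i). \tag{1}$$

The allowed factors are as follows.

| Role of type $i$ | Factor $c_{t,i}(y)$ | Meaning |
|---|---|---|
| trigger | $\mathbf 1\{A\subseteq y\}$ | all events in $A$ are needed |
| enabler | $1$, or $\mathbf 1\{U\cap y\ne\emptyset\}$ | any event in $U$ will do |
| inhibitor | $\mathbf 1\{V\cap y=\emptyset\}$ | any event in $V$ prevents $t$ |

The sets $A,U,V\subseteq E_i$ are random and depend on $t$ and $i$. The sets $A$ and $V$ may be empty. We assume nothing about the joint law of these sets and the effect times. In particular, they may all depend on a shared hidden state.

**Rule Models** A *rule model* $F^0$ is a role-consistent mechanism built from independent parts.

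1. Each finite set $A$ of trigger events produces a random finite set $\Xi^0_A\subseteq\mathcal T$. These sets are independent and almost surely disjoint. We call $\Xi^0_\emptyset$ the noise, and each pair $e=(A,t)$ with $t\in\Xi^0_A$ a *candidate*.
2. Each enabler or inhibitor event $w$ acts on each candidate $e$ independently, with probability $\beta(e,w)$. For each enabler type $i$, a fixed set $D_i$ specifies which candidates need that type.
3. A candidate $(A,t)$ occurs under $x$ if $A\subseteq x$, an enabler in $x$ of every needed type acts on it, and no inhibitor in $x$ does.

The laws of the $\Xi^0_A$, the function $\beta$ and the sets $D_i$ need only be measurable. A rule model is *regular* if $\sup_A\mathbb E e^{\theta|\Xi_A^0|}<\infty$ for some $\theta>0$, and at least one of the following holds.

- **(R1)** $\Xi_A^0$ is empty whenever $A$ contains two events of the same type.
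- **(R2)** For some $r$, $\Xi_A^0$ is empty when $|A|>r$, and $|\Xi_A^0|\le1$ when $|A|\ge2$.

The model of [1] satisfies both. Condition (R1) permits rules such as "an overload and a cooling fault together cause a burst of outages". Condition (R2) permits "three failed logins within a minute cause one alarm". In the firing squad example discussed in [1], the sentence is a trigger and the shots are enablers.

### 3.1 Identifiability

**Single Causes** Call a mechanism *additive* if $F(x)=N+\sum_{s\in x}\Xi_s$. Every effect is then either noise or due to exactly one cause.

**Theorem 1.** *Let $F$ and $F^0$ be additive, and let the summands of $F^0$ be independent. Suppose that $F(x)$ and $F^0(x)$ have the same law for almost every $x$ with $|x|\le2$. Then $F$ and $F^0$ are counterfactually equivalent.*

The proof is in Appx. A.1. Experiments with at most two causes thus determine counterfactuals with any number of causes. No moment condition is needed, and effects may be instantaneous. Additivity itself follows from either of two logical conditions.

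**Corollary 1.** *Let $F^0$ be as in Theorem 1, with finite mean output sizes, and let $F$ be interventionally equivalent to it. Suppose that $F(x\cup y)=F(x)\cup F(y)$ for all $x,y$, or that $F(x\cap y)=F(x)\cap F(y)$ for all $x,y$. Then $F$ and $F^0$ are counterfactually equivalent.*

The first condition excludes joint causation. The second excludes prevention and overdetermination.

**Joint, Redundant and Inhibiting Causes** Our main theorem allows all three in one mechanism.

**Theorem 2.** *Every role-consistent mechanism that is interventionally equivalent to a regular rule model is counterfactually equivalent to it. The two role assignments need not be known or assumed equal.*

The proof is in Appx. A.2 and A.3. The hypotheses have different standing. Agreement with a rule model is a property of outputs that can be observed. Role-consistency is the only restriction on how different worlds relate, and it contains no independence assumption.

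The hardest case is (R2), where dependence between rules can be invisible to all pairwise correlations. We detect it through rare events. With $n$ causes, hidden structure behind rules of order $r$ would produce a deviation of size $n^r$ with probability at least $e^{-O(n^{r-1})}$. Independent rules allow only $e^{-\Omega(n^r)}$.

**Networks** A *network* on a DAG has one mechanism $F_j$ per type, with effects in $[0,T]$. Mechanisms of different types are independent, which expresses the absence of hidden confounding. The observed *record* is given by $S_j=F_j(S_{pa(j)})$.

A *counterfactual world* reruns the same mechanisms while blocking some events and inserting others. The choice may depend measurably on the record. Inserted events are taken from an independent Poisson process.

**Theorem 3.** *Consider two networks on the same DAG. Let the first have role-consistent mechanisms. Let the second consist of regular rule models in which*

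*(a) the noise is Poisson with positive rate, needs no enabler, and is acted on by each inhibitor with probability less than one;*

*(b) each $\Xi_A^0$ is empty with positive probability and has a density with respect to the unit-rate Poisson process.*

*If the two records have the same law, then the record and any finite collection of counterfactual worlds have the same joint law in both networks. At nodes whose rule model is additive with independent summands, either condition of Corollary 1 may replace role-consistency.*

The proof is in Appx. A.4. The theorem applies to the model of [1] with positive noise rates, trigger probabilities below one, and delay densities.

### 3.2 Robustness

Real models fit imperfectly, and real clocks are discrete. We bound both errors for additive mechanisms with $|\Xi_s|\le1$ and $\mathbb E|N|^2<\infty$.

Partition $\mathcal T$ into cells $B_1,\dots,B_m$. Let $Y_s\in\{0,\dots,m\}$ be the cell containing the effect of $s$, with $0$ for no effect. Let $\bar N$ be the vector of noise counts in the cells.

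For $k$ distinct uniformly random causes, let $\Delta_k$ be the expected total variation distance between the law of $(\bar N,Y_{s_1},\dots,Y_{s_k})$ and the product of its marginals. These marginals are determined by interventional laws. Hence $\Delta_k$ bounds the average error in any joint counterfactual probability at this resolution when independence is wrongly assumed.

Put $V_b(x)=\operatorname{Var}|F(x)\cap B_b|$ and, for $s\neq s'$,

$$K_b(s,s')=\tfrac12\big[V_b(\{s,s'\})-V_b(\{s\})-V_b(\{s'\})+V_b(\emptyset)\big].$$

Let $\operatorname{tr}K_b$ be the sum of the eigenvalues of this kernel under the uniform distribution on $E$.

**Theorem 4.** *For such one-to-one mechanisms, the following hold.*

*(a) In continuous time, whatever the dependence between triggers,*
$$\Delta_k\le k\sum_{b=1}^m\sqrt{\operatorname{tr}K_b}.$$

*(b) Suppose instead that $E$ has $n>k$ points, and that every output $F(x)$ is distributed as in one fixed one-to-one model with independent summands. Then, with $H$ the entropy in nats,*
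$$\Delta_k\le km\sqrt{\frac{H(\bar N)+k\ln(m+1)}{2(n-k)}}.$$

The proof is in Appx. A.5. Both right-hand sides depend only on interventional laws.

### 3.3 Connection to Hawkes Processes

In the branching representation of a linear Hawkes process [4], each cause produces an independent Poisson set of effects. Stochastic declustering uses it to assign parents to events [5]. An intensity function alone does not justify reading these assignments causally, a point that [1] uses to distinguish its model from Hawkes processes.

Theorem 3 gives a sufficient condition for that reading. Take an unconfounded network whose record is a linear Hawkes process on the same DAG, with positive base rates and integrable kernels. If no effect needs two causes, in the sense of Corollary 1, then the branching representation gives the correct counterfactuals. Self-excitation is not covered by this statement.

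## 4 Algorithm

Under Theorem 3, counterfactuals can be computed in the rule model: condition its independent variables on the record, then rerun it. For the model of [1] this reduces to a classical counting problem.

Fix an effect type with noise rate $\lambda$. Let $a_s(t)$ be the trigger probability of a parent event $s$ times its delay density at $t$, and let $\bar a_s=\int_0^Ta_s(t)\,dt$. A partial matching $M$ between parent events and observed effects has joint density

$$e^{-\lambda T}\lambda^{\#\text{unmatched effects}}\prod_{(s,t)\in M}a_s(t)\prod_{s\text{ unmatched}}(1-\bar a_s).$$

Given the record, the matchings for different effect types are therefore independent, with

$$P(M\mid S)=\frac1Z\prod_{(s,t)\in M}w_{st},\qquad w_{st}=\frac{a_s(t)}{\lambda(1-\bar a_s)}.$$

Blocking an event removes exactly that event and its descendants under these matchings. The probability that $s$ directly caused $t$ is $w_{st}Z_{-s,-t}/Z$, where $Z_{-s,-t}$ is the normalizing constant with $s$ and $t$ removed.

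With $n$ observed effects, $n!\,Z$ is the permanent of the matrix obtained by appending $n$ rows of ones to $(w\;\;I)$. The attribution probabilities can thus be approximated in randomized polynomial time [6]. Theorem 3 shows that they are the true probabilities for every role-consistent network on this DAG with this observational law.

## 5 Related Work

Probabilities of causation are generally not identified [2, 3, 7]. For binary variables, Tian and Pearl [8] give sharp bounds and identification under monotonicity. Recent work gives sharp bounds for general discrete queries [9], and for attribution given a complete record in finite Markovian models [10]. Point identification for non-binary outcomes is available for classes of mechanisms that are invertible in their noise [11]. Our mechanisms need not be invertible, and monotonicity alone is insufficient for them (Sec. 6).

The closest work on events is [1] and that of Noorbakhsh and Gomez-Rodriguez [12]. The latter specify a monotone structural model for thinning, with independent noise at each candidate event, and identify counterfactuals within it. Both works postulate the independence of their elementary random choices. We derive it for rule models. Our logical forms follow the sufficient-component view of causes [13], and our independent enablers and inhibitors are noisy gates [14].

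Mathematically, Lemma 1 is the standard averaging argument behind de Finetti's theorem. Sun [15] showed that in a continuum of random variables, pairwise and mutual independence almost coincide. Here even pairwise independence must be deduced, since only sums are observed.

Case (R2) is related to a question of Sós on whether the distributions of edge counts determine a graphon. Csóka, and independently Fox, Łuczak and Sós, settled the constant case; see [16]. Our argument handles rules of any bounded order in the presence of lower-order terms. It uses the Aldous–Hoover representation [17].

## 6 Counterexamples

Each example shows that one hypothesis of Theorem 2 cannot simply be dropped.

**Continuous Time** Take two fixed causes $a<b$ whose delays are exponential with the same rate. Given that both fire after time $b$, their effect times are independent and identically distributed. Transform these times to uniform points on $\mathbb R/\mathbb Z$. Now reassign them to the causes so that $T_b-T_a\bmod1$ lies in $(0,\frac12)$.

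Each time is still uniform and their union is unchanged, so every output keeps its law. The opposite reassignment has the same property. Given the two effect times, these mechanisms attribute them with certainty and in opposite ways. If causes live on a grid, the pair $(a,b)$ occurs with positive probability.

**Role-Consistency** Let causes lie in $[0,1]$ and effects in $[0,2]$, again with exponential delays of one rate. Call a cause *late* if it would fire in $(1,2]$. All late effect times have the same law. Draw an independent time $T_*$ from it, and let the earliest late cause present produce $T_*$ in place of its own effect.

All output laws are unchanged, and adding causes never removes an effect. With two late causes, however, one effect is overdetermined and the other needs both. Deleting either cause removes the same effect, which never happens in the original model.

**Agreement with a Rule Model** Let $\Theta$ be uniform on $[0,2\pi]$. Given $\Theta$, each cause $s\in[0,2\pi]$ independently produces one effect in $[2\pi,4\pi]$, with density $(1+\cos(t-\Theta\mp s))/2\pi$. The two signs define two additive mechanisms.

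Their Laplace functionals have the form $\mathbb E\prod_{s\in x}(a+b\cos(\Theta-\psi\pm s))$, where $a,b,\psi$ depend only on the test function. Reflecting $\Theta-\psi$ shows that they agree. Two labeled effects have joint density proportional to $1+\frac12\cos(t_1-t_2\mp(s_1-s_2))$. At $t_1-t_2=s_1-s_2=\pi/2$, the probability that $s_1$ caused $t_1$ is $3/4$ for one sign and $1/4$ for the other. The probabilities also differ on a neighborhood of this point.

**Conditions (R1) and (R2)** Let $W$ be a Brownian motion, and let $\tau$ be the minimum of $1$ and its exit time from $[-1,1]$. Put $\ell(z)=z^2+z-2$. Given $(\tau,W_\tau)$, each single cause and each pair of causes independently produce uniformly placed effects. Their numbers have generating functions

$$\exp\{\ell(z)+W_\tau(z-1)-\tfrac\tau2(z-1)^2\}\quad\text{and}\quad\exp\{\ell(z)-\tau(z-1)^2\},$$

respectively. These are compound Poisson laws, because the coefficients of $z$ and $z^2$ in the exponents are nonnegative. With $n$ causes, the total count has generating function

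$$e^{(n+\binom n2)\ell(z)}\;\mathbb E\,e^{n(z-1)W_\tau-n^2(z-1)^2\tau/2}=e^{(n+\binom n2)\ell(z)},$$

by optional stopping. This is the law under independent rules with generating function $e^{\ell(z)}$. Yet the counts under two different single causes have covariance $\operatorname{Var}W_\tau>0$.

## 7 Conclusion

For role-consistent mechanisms in continuous time, an exact fit of a regular rule model determines the counterfactuals at almost every configuration. This justifies cause-effect matching without postulating independent triggers, and extends it to joint, redundant and inhibiting causes.

**Limitations** Our results concern distributions, and we give no finite-sample rates or experiments. Role-consistency cannot be verified from data, as the second counterexample shows. The observational theorem takes the DAG as given and excludes feedback, hidden confounding and atoms in the delays.

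**Future Work** It remains open to describe all mechanisms compatible with a law that no rule model generates, and to extend Theorem 4 to joint rules.

## A Theory

We repeatedly *sample* a mechanism. We draw an infinite i.i.d. uniform sequence of causes, or one such sequence per type. Given the causes, we draw the values of $F$ on all their finite subsets.

Measurability of the table laws makes this well defined. The result is invariant under finite permutations within each sequence. Two mechanisms are counterfactually equivalent exactly when these samples, including the causes, have the same law.

### A.1 Proof - Single Causes

**Lemma 1.** *Under a finite measure, let the law of $(Z,X_1,X_2,\dots)$ be invariant under finite permutations of the $X_l$. Let $\varphi_l=\varphi(Z,X_l)$ be bounded, with $\mathbb E[\varphi_1\varphi_2]=0$. Then $\mathbb E[\varphi_1\mid Z,X_2,X_3,\dots]=0$.*

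*Proof.* Let $W$ be a bounded function of $Z,X_2,\dots,X_k$. By invariance,
$$\mathbb E[W\varphi_1]=\mathbb E\Big[W\,\frac1n\sum_{l=k+1}^{k+n}\varphi_l\Big].$$
The $\varphi_l$ are orthogonal, so the average tends to zero in $L^2$. ∎

*Proof of Theorem 1.* Fix a bounded measurable $g\ge0$ and put $L(s)=\mathbb E e^{-\Xi^0_s(g)}$. Consider
$$\mathbb E\Big[e^{-N(g)}\big(e^{-\Xi_s(g)}-L(s)\big)\big(e^{-\Xi_{s'}(g)}-L(s')\big)\Big].$$
Expanding the product gives a linear combination of the numbers $\mathbb E e^{-F(x)(g)}$ with $x\subseteq\{s,s'\}$. For almost every $(s,s')$ it therefore equals its value under $F^0$, which is zero.

Sample $F$. For a bounded function $h$, apply Lemma 1 with $Z=N$, $X_l=(s_l,\Xi_{s_l})$ and
$$\varphi_l=e^{-N(g)/2}\,h(s_l)\big(e^{-\Xi_{s_l}(g)}-L(s_l)\big).$$
The first factor is a positive function of $Z$. By construction, $s_1$ is independent of $(N,X_2,X_3,\dots)$. Hence
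$$\mathbb E\big[h(s_1)e^{-\Xi_{s_1}(g)}\mid N,X_2,X_3,\dots\big]=\mathbb E[h(s_1)L(s_1)].$$
Laplace functionals determine laws of point processes. So $X_1$ is independent of all the other variables and has the same law as under $F^0$. The same holds for every $X_l$. Finally, $N=F(\emptyset)$ has the right law by assumption. ∎

*Proof of Corollary 1.* The function $m(x)=\mathbb E|F(x)|$ is a constant plus a sum over $s\in x$.

If $F$ preserves unions, set $N=F(\emptyset)$ and $\Xi_s=F(\{s\})\setminus N$. Then $F(x)=N\cup\bigcup_{s\in x}\Xi_s$. The form of $m$ forces this union to be disjoint.

If $F$ preserves intersections, it is monotone, and each effect has a least configuration $A$ producing it. Grouping effects by $A$ gives $F(x)=\sum_{A\subseteq x}\Xi_A$. Möbius inversion of $m$ gives $\mathbb E|\Xi_A|=0$ for $|A|\ge2$.

In both cases $F$ is additive, and Theorem 1 applies. ∎

### A.2 Proof - Joint Causes

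**Proposition 1.** *Let $F^0(x)=\sum_{A\subseteq x}\Xi^0_A$ be a regular rule model with triggers only. If $F(x)=\sum_{A\subseteq x}\Xi_A$ is interventionally equivalent to $F^0$, then $(\Xi_A)_{A\subseteq x}$ and $(\Xi^0_A)_{A\subseteq x}$ have the same law for almost every $x$.*

*Proof.* By Möbius inversion, $\Xi_A$ and $\Xi_A^0$ have the same mean measure $m_A$ for almost every $A$. In particular, $\Xi_A$ is almost surely empty whenever $\Xi^0_A$ is.

**Case (R1)** Let $F_l(x)$ be the output with each effect in $\Xi_A$ labeled by $A\cap(E_1\cup\dots\cup E_l)$. Define $F^0_l$ likewise. We show by induction on $l$ that these are interventionally equivalent. For $l=0$ this is the hypothesis.

Fix almost any configuration $x'$ outside $E_l$. On configurations $y\subset E_l$, the mechanisms $F_{l-1}(x'\cup y)$ and $F^0_{l-1}(x'\cup y)$ are additive and interventionally equivalent. The second has independent summands. By Theorem 1 their summands have the same joint law, and this determines the law of $F_l(x'\cup y)$. Taking $l=d$ proves the claim.

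**Case (R2)** We use induction on $r$. Theorem 1 covers $r\le1$, so let $r\ge2$. Sample $s_1,s_2,\dots$ from $E$. For a set of indices $I$, write $\Xi_I$ and $m_I$ for the objects belonging to $\{s_i:i\in I\}$. As $|\Xi_A|\le|F(A)|$, all counts have finite second moments.

We use the following form of the Aldous–Hoover theorem [17, Theorem 7.22]. Let a Borel-valued array be indexed by finite tuples of distinct integers, with law invariant under permutations of the integers. Then there are independent uniform variables $U_J$, indexed by finite sets, and measurable functions $f_k$, such that the entry at $(i_1,\dots,i_k)$ is
$$f_k\big((U_{\{i_j:j\in J\}})_{J\subseteq[k]}\big).$$
Apply this to the entries $(s_{i_1},\dots,s_{i_k},\Xi_{\{i_1,\dots,i_k\}})$.

*Step 1: conditional means.* Fix a measurable $B\subseteq\mathcal T$ and put $\eta_I=\Xi_I(B)-m_I(B)$. We claim that
$$\mathbb E[\eta_I\mid (U_J)_{J\ne I}]=0\qquad\text{for }|I|=r. \tag{2}$$
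For $I=[r]$, the left side is an integrable function of $(U_J)_{J\subsetneq[r]}$. If it does not vanish almost everywhere, it has a nonzero average $c$ over some box $\prod_{J\subsetneq[r]}Q_J$ of intervals.

Take $r$ disjoint blocks of $n$ indices. Let $M_n$ be the average of $\eta_I$ over the $n^r$ sets with one index in each block. Define the event $\Omega_n$ as follows: for every $J\subsetneq[r]$, and every set $I'$ consisting of one index from each block in $J$, we have $U_{I'}\in Q_J$. These are $O(n^{r-1})$ independent constraints, so $P(\Omega_n)\ge e^{-Cn^{r-1}}$.

Given $\Omega_n$, each term of $M_n$ has mean $c$ and second moment bounded independently of $n$. The same is then true of $M_n$. The Paley–Zygmund inequality yields
$$P(|M_n|\ge|c|/2)\ge c_1e^{-Cn^{r-1}} \tag{3}$$
for some $c_1>0$.

For an upper bound, let $x_J$ be the set of causes in the blocks $J$. Let $\tilde F(x)=F(x)(B)-\sum_{A\subseteq x}m_A(B)$. No rule has more than $r$ causes, so inclusion–exclusion gives
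$$n^rM_n=\sum_{J\subseteq[r]}(-1)^{r-|J|}\tilde F(x_J).$$
Given the causes, each $\tilde F(x_J)$ separately has the same law as under $F^0$. There it is a sum of $O(n^r)$ independent centered variables with uniformly bounded exponential moments. Bernstein's inequality and a union bound over $J$ give
$$P(|M_n|\ge|c|/2)\le2^{r+1}e^{-c_2n^r}$$
for some $c_2>0$. This contradicts (3) for large $n$ and proves (2).

*Step 2: at most one effect.* Take $B=\mathcal T$, and write $\xi=|\Xi_{[r]}|$ and $m=m_{[r]}(\mathcal T)$. For $|I|=r$, all causes and all other rule outputs are functions of $(U_J)_{J\ne I}$. By (2), $\eta_I$ is thus orthogonal to every other $\eta_{I'}$. Therefore
$$\mathbb E\,\tilde F(\{s_1,\dots,s_n\})^2\ge\binom nr\big(\mathbb E\xi^2-\mathbb Em^2\big).$$
The left side equals its value under $F^0$, which is $\binom nr\mathbb E[m(1-m)]+O(n^{r-1})$. Letting $n\to\infty$ gives $\mathbb E\xi^2\le\mathbb Em=\mathbb E\xi$. Hence $\xi\in\{0,1\}$ almost surely.

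*Step 3: removing the top order.* The law of a random set with at most one point is determined by its mean measure. By (2), given the causes, each $\Xi_I$ with $|I|=r$ is independent of all other rule outputs and has the law of $\Xi_I^0$.

The rules of order $r$ therefore contribute the same positive factor to the Laplace functionals of $F(x)$ and $F^0(x)$. Dividing by it shows that the sums over rules of order below $r$ are interventionally equivalent. The induction hypothesis completes the proof. ∎

### A.3 Proof - All Roles

*Proof of Theorem 2.* Let $F$ be the mechanism and $F^0$ the rule model.

**Aligning the Roles** Suppose that type $i$ has different roles in $F$ and $F^0$. Both have the same mean size $m(x)$.

If one of the roles is inhibitor, then $m$ is both nondecreasing and nonincreasing in events of type $i$. Since $F$ is monotone in these events, it almost surely does not depend on them. Thus $c_{t,i}=1$, which fits every role.

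Otherwise the roles are trigger and enabler. Take the second difference of (1) with respect to two events of type $i$. It is always nonnegative for a trigger and nonpositive for an enabler. The second differences of $m$ therefore vanish, and so do those of every $c_{t,i}$, almost surely. Each such factor is then $1$ or $\mathbf 1\{s\in y\}$, and both fit either role.

We may hence give $F$ the roles of $F^0$.

**Labeling the Effects** Label each effect $t$ by the set $A$ of all trigger events that it needs. Fix almost any configuration of enablers and inhibitors. As a function of the triggers, $F^0$ is again a regular rule model, because its rule outputs have been thinned independently. By Proposition 1, the labeled outputs of $F$ and $F^0$ have the same law at almost every configuration.

Now fix almost any trigger configuration $x$. Let $G(y)$ be the labeled output under $x\cup y$, where $y$ consists of enablers and inhibitors. For $x'\subseteq x$,
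$$F(x'\cup y)=\{t:(A,t)\in G(y),\ A\subseteq x'\}.$$
It thus suffices to show that $G$ is counterfactually equivalent to its counterpart $G^0$.

**Reduction to Single Events** Sample one sequence of causes for each remaining type. In the rule model, discard candidates $e\in D_i$ for which $\beta(e,\cdot)$ vanishes almost everywhere on $E_i$. They almost surely never occur.

Extend $G$ by increasing limits to configurations that contain whole enabler sequences. The limits are finite, since mean sizes are bounded by $\sum_{A\subseteq x}\mathbb E|\Xi_A^0|$. Each limit has the same joint law with the sampled causes as under $G^0$.

Let $C$ be the output with all enablers and no inhibitors. Under $G^0$ it is the set of all remaining candidates. For finite $y\subset E_i$, let $G_i(y)$ be the output when type $i$ is set to $y$, all other enabler types are fully present, and all other inhibitor types are absent. By (1), $G(y)=\bigcap_iG_i(y\cap E_i)$.

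For a sampled event $w$ of type $i$, we define the set $M_w$ of effects that it misses.

- For an inhibitor, put $C_i=C$ and $M_w=G_i(\{w\})$. Then $G_i(y)=C\cap\bigcap_{w\in y}M_w$.
- For an enabler, $G_i(\emptyset)$ is a subset of $C$ with the same law as $C\setminus D_i$. It therefore avoids $D_i$, and comparing mean sizes shows that it equals $C\setminus D_i$. Put $C_i=C\cap D_i$ and $M_w=C\setminus G_i(\{w\})$. Then $G_i(y)=C\setminus\big(C_i\cap\bigcap_{w\in y}M_w\big)$.

So $C$ and the sets $M_w\subseteq C_i$ determine every table. Put $q(J,w)=\prod_{e\in J}(1-\beta(e,w))$. It remains to show that, for $J\subseteq C_i$,
$$P\big(J\subseteq M_w\mid C,\text{ all causes},\ (M_{w'})_{w'\ne w}\big)=q(J,w). \tag{4}$$
Indeed, (4) makes the $M_w$ conditionally independent, with the same laws as under $G^0$.

**Proof of (4)** Fix $i$ and use induction on $k=|J|$. The case $k=0$ is trivial. Write $\hat{\mathbb E}$ for the expectation of a sum over all $k$-subsets $J$ of $C_i$. This defines a finite measure, because $|C|$ has all moments.

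Let $w_1,w_2,\dots$ be the sampled events of type $i$. We first show that for every $y\subseteq\{w_1,w_2\}$ and every bounded $f=f(J,w_1,w_2)$,
$$\hat{\mathbb E}\Big[f\prod_{w\in y}\mathbf 1\{J\subseteq M_w\}\Big]=\hat{\mathbb E}\Big[f\prod_{w\in y}q(J,w)\Big]. \tag{5}$$
This identity holds under $G^0$. Its right side is the same for both mechanisms, as it involves only $C$ and the causes. So we need only compare the left sides.

For an inhibitor, the left side is an expected sum over the $k$-subsets of the single output $G_i(y)$. It is therefore the same for both mechanisms.

For an enabler, we use
$$\mathbf 1\{J\subseteq G_i(y)\}=\sum_{J'\subseteq J}(-1)^{|J'|}\prod_{w\in y}\mathbf 1\{J'\subseteq M_w\}.$$
Multiply by $f$ and apply $\hat{\mathbb E}$. The left side is an expected sum over the $k$-subsets of $G_i(y)\cap D_i$, so it is the same for both mechanisms. The terms with $J'\ne J$ agree by the induction hypothesis. The remaining term must agree too, which proves (5).

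For bounded $h$, put $\varphi_l=h(w_l)\big(\mathbf 1\{J\subseteq M_{w_l}\}-q(J,w_l)\big)$. Expanding and using (5) gives $\hat{\mathbb E}[\varphi_1\varphi_2]=0$. Apply Lemma 1 with $X_l=(w_l,M_{w_l})$, and with $Z$ consisting of $C$, $J$ and the pairs $(w,M_w)$ of all other types. As $h$ is arbitrary, (4) follows. ∎

### A.4 Proof - Networks

*Proof of Theorem 3.* Let $P_j$ be the independent Poisson set of insertable events of type $j$. We construct all worlds together, in topological order. Given everything drawn so far, draw the table of $F_j$ at $W_{pa(j)}$ from its law, and put
$$W_j=P_j\cup\bigcup_{x\subseteq W_{pa(j)}}F_j(x).$$
This construction is the formal meaning of independent mechanisms. The finite set $W_j$ contains every event of type $j$ that can occur in any world. The record and all counterfactual worlds are measurable functions of these tables and the $P_j$.

The conditional law of $S_j$, given the records of earlier types, is that of $F_j(x)$ at $x=S_{pa(j)}$. In the second network, all rules other than the noise fail with positive probability. On that event the output is a Poisson process with strictly positive intensity, by (a).

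By induction, the law of the record dominates that of independent unit-rate Poisson processes. The same follows for the law of $S_{pa(j)}$. Equality of the record laws therefore makes $F_j$ and $F_j^0$ interventionally equivalent. By Theorem 2, or by Corollary 1, they are counterfactually equivalent.

It remains to avoid the exceptional configurations. In the second network, given all earlier tables, $W_j$ is a subset of a finite union of independent sets with Poisson densities, by (b). Its conditional law is thus absolutely continuous, and so is the law of $W_{pa(j)}$.

Suppose the tables and insertable events before $j$ have the same joint law in both networks. Then $W_{pa(j)}$ almost surely avoids the null set on which the table laws of $F_j$ and $F_j^0$ differ. The joint laws therefore agree up to $j$, and induction finishes the proof. ∎

### A.5 Proof - Robustness

*Proof of Theorem 4.* Write $\xi_s^b=\mathbf 1\{Y_s=b\}$ and $Z_l=(\bar N,Y_{s_1},\dots,Y_{s_{l-1}})$. We replace $Y_{s_k},\dots,Y_{s_1}$ by independent copies one at a time. For fixed causes, the total variation distance is then at most
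$$\sum_{l=1}^k\sum_{b=1}^m\mathbb E\,\big|\mathbb E[\xi^b_{s_l}\mid Z_l]-\mathbb E\xi_{s_l}^b\big|. \tag{6}$$
Here the term for $b=0$ was bounded by the sum of the others, which cancels the factor $\frac12$ in total variation. Fix $l$, $b$ and $s_1,\dots,s_{l-1}$. We average the corresponding term over $s=s_l$.

(a) Additivity gives $K_b(s,s')=\operatorname{Cov}(\xi_s^b,\xi_{s'}^b)$. Let $\zeta_1,\zeta_2,\dots$ be an orthonormal basis of the centered square-integrable functions of $Z_l$, and put $h_j(s)=\mathbb E[\xi_s^b\zeta_j]$.

For each $u$, the kernel $K_b-\sum_{j\le u}h_j\otimes h_j$ is the covariance kernel of the residuals $\xi_s^b-\sum_{j\le u}h_j(s)\zeta_j$. A bounded measurable covariance kernel defines a positive semidefinite operator, as one sees by averaging its quadratic form over a growing i.i.d. sample. Taking traces gives
$$\mathbb E_s\operatorname{Var}\big(\mathbb E[\xi_s^b\mid Z_l]\big)=\sum_j\mathbb E_s\,h_j(s)^2\le\operatorname{tr}K_b.$$
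By Cauchy–Schwarz, the term in (6) has average at most $\sqrt{\operatorname{tr}K_b}$.

(b) For $0<z<1$,
$$\mathbb E z^{|F(x)\cap B_b|}=\mathbb E\Big[z^{N(B_b)}\prod_{s\in x}\big(1+(z-1)\xi_s^b\big)\Big].$$
Möbius inversion in $x$, followed by division by $(z-1)^{|A|}$ and the limit $z\uparrow1$, recovers $\mathbb E\prod_{s\in A}\xi_s^b$ for every $A$. These moments agree with those of the independent model. For fixed $b$, the variables $(\xi_s^b)_{s\in E}$ are therefore mutually independent. With $I$ denoting mutual information, it follows that
$$\sum_{s\in E}I(\xi^b_s;Z_l)\le H(Z_l)\le H(\bar N)+k\ln(m+1).$$
By Pinsker's inequality, the term in (6) is at most $\sqrt{I(\xi_s^b;Z_l)/2}$. Average over the at least $n-k$ remaining causes, apply Jensen's inequality, and sum over $l$ and $b$. ∎
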